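\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Velocity oscillations under strongly convergent controls]{Velocity oscillations under strongly convergent controls for maximal monotone systems in $\RR^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Maximal monotone map, Young measure, helix, solution map, lower semicontinuity.}

\begin{abstract}
We study the inclusion $-x'\in A(x)+h$, with $A$ maximal monotone on $\RR^N$, and ask whether the velocities can oscillate when the inputs $h$ converge in the $L^1$-norm. We determine exactly which probability measures occur, as $A$ varies, as values of the Young measure of the velocities. Apart from Dirac measures, they are mixtures of nested helical motions confined to a hyperplane. It follows that the solution map is continuous from $L^1$ into $W^{1,1}$ for every $A$ if and only if $N\le2$. We also characterize the continuous nonnegative functions of the velocity whose integrals are lower semicontinuous in the $L^1$-norm of the control for every $A$.
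\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the control system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
-x'(t)\in A(x(t))+f(t,x(t))u(t)\ \text{ for a.a. } t\in T=[0,b],\\
x(0)=x_0,\quad u(t)\in U(t,x(t))\ \text{ for a.a. } t\in T,
\end{array}\right\}
\end{equation}
where $A:\RR^N\to2^{\RR^N}$ is maximal monotone. Its domain may be a proper subset of $\RR^N$, and it need not be a subdifferential. Papageorgiou, R\u adulescu \& Repov\v s \cite{PRR} relaxed optimal control problems for \eqref{sys} in two ways, one of which uses Young measures. Those measures record the oscillations of the controls, and the states are shown to converge uniformly.

The velocity has a second ingredient, the reaction selected from $A(x(t))$. Can the reaction oscillate by itself? Suppose that the limiting relaxed control is an ordinary one, so that $u_n\to u$ in $L^1$. Must the velocities converge? If not, which Young measures can they generate?

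These are questions about the solution map $K:h\mapsto x$ of the problem
\begin{equation}\label{cauchy}
-x'(t)\in A(x(t))+h(t)\ \text{ for a.a. } t\in T,\qquad x(0)=x_0 .
\end{equation}
The answer involves the following construction. Start from a constant velocity $p$ and add a fast rigid rotation orthogonal to $p$. Add a much faster rotation, orthogonal to all directions used so far, which may depend on the phase of the first. Continue in this way, leaving at least one direction of $\RR^N$ unused. Finally, take mixtures and limits with bounded speeds. We call the resulting velocity distributions ``helical measures'' (Definition \ref{def}). We prove the following.
\begin{itemize}
\item[(a)] If $h_n\to h$ in $L^1$, then almost every value of a Young measure generated by $K(h_n)'$ is helical (Theorem \ref{nec}). Conversely, every helical measure is generated, as a constant Young measure, by some $A$ and uniformly convergent smooth inputs (Theorem \ref{suf}).
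\item[(b)] The map $K:L^1\to W^{1,1}$ is continuous for every $A$ if and only if $N\le2$. In $\RR^3$ the velocities can oscillate only while the limit state is at rest. For angle-bounded $A$, continuity holds in every dimension (Theorem \ref{cont}).
\item[(c)] For continuous $L\ge0$, the cost $\int_0^bL(x')\,dt$ is lower semicontinuous in the $L^1$-norm of the control for every $A$ if and only if $L$ satisfies Jensen's inequality along the helices that lie in hyperplanes (Theorem \ref{lsc}).
\end{itemize}
Statement (a) identifies the possible values of the Young measure as $A$ varies. It does not describe their dependence on $t$, nor which of them a prescribed $A$ produces.

That $K$ takes values in $W^{1,1}$ is due to B\'enilan \& Brezis \cite{BB}. Strong convergence of velocities is known for subdifferentials with $L^2$ inputs (Attouch \cite{At}), for normal cones of convex sets (Krej\v c\'\i\ \cite{Kr}) and for prox-regular sweeping processes (Krej\v c\'\i, Monteiro \& Recupero \cite{KMR}). It is also central to the method of discrete approximations, see Cao, Colombo, Mordukhovich \& Nguyen \cite{CCMN}. These results use a potential or a normal cone structure. The theorem of Visintin \cite{Vi} needs neither, but it applies only where the limit reaction is an extreme point of $A(x(t))$. We know of no earlier answer to the above questions for general maximal monotone maps.

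Several of our tools are borrowed. Localization and duality for Young measures follow Kinderlehrer \& Pedregal \cite{KP}. Helices are recognized by their chord lengths as in von Neumann \& Schoenberg \cite{NS}. The principle that a contracting motion becomes isometric in the long run appears in Dafermos \& Slemrod \cite{DS}. The main difficulty here is that oscillations may occur on many scales, which change from one time to another.

\section{Mathematical background and hypotheses}

We write $\la\cdot,\cdot\ra$ for the inner product of $\RR^N$ and $|E|$ for the Lebesgue measure of $E\subseteq\RR$. Probability measures carry the narrow topology, and $\nu(\varphi)=\int\varphi\,d\nu$. By $V(\nu)$ we denote the linear span of $\supp\nu-\supp\nu$. The ``law'' of a function on a bounded interval is the image of normalized Lebesgue measure.

If $A$ is maximal monotone, $x_0\in\overline{D(A)}$ and $h\in L^1(T,\RR^N)$, then \eqref{cauchy} has a unique solution $x=K(h)\in W^{1,1}(T,\RR^N)$ (see \cite{BB} and \cite[Proposition 3.8]{Br}). Monotonicity gives $|K(h)(t)-K(g)(t)|\le\int_0^t|h-g|$, and also
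\begin{equation}\label{step}
|x(t)-x(s)|\le\int_s^t(|\xi|+|h|)\quad\text{if } s\le t \text{ and }\xi\in A(x(s)).
\end{equation}

\begin{theorem}[see \cite{Va}]\label{young}
Let $\Omega$ be a compact interval or square. Every uniformly integrable sequence in $L^1(\Omega,\RR^d)$ has a subsequence $\{v_n\}$ which generates a Young measure $(\nu_t)$. That is, $\varphi(v_n)\to\nu_{(\cdot)}(\varphi)$ weakly in $L^1$ for all continuous $\varphi$ of at most linear growth. Moreover:
\begin{itemize}
\item[(a)] if $w_n\to w$ in measure and $F\ge0$ is a Carath\'eodory function, then
$$\int_\Omega\nu_t(F(t,w(t),\cdot))\,dt\le\liminf_n\int_\Omega F(t,w_n,v_n)\,dt;$$
\item[(b)] if in addition $(w_n,v_n)$ takes values in a closed set $C$, then $\{w(t)\}\times\supp\nu_t\subseteq C$ for a.a. $t$;
\item[(c)] $\{v_n\}$ converges in $L^1(E)$ if and only if $\nu_t$ is a Dirac measure for a.a. $t\in E$.
\end{itemize}
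\end{theorem}

For $\psi\ge0$ on $[0,\ell]$, let $\cM\psi(t)=\sup_{0<\tau\le t}\tau^{-1}\int_{t-\tau}^t\psi$. The one-sided maximal inequality says that $|\{\cM\psi>\lambda\}|\le\|\psi\|_1/\lambda$. We combine it with the rising sun argument of F. Riesz.

\begin{prop}\label{sel}
Let $0<\eps\le\alpha\le1$ and let $\psi_n,a_n,d_n\ge0$ be integrable on $[0,\ell_n]$, with $\psi_n\le1$. Suppose that the mean values of $\psi_n$ are at most $\alpha-\eps$, those of $a_n$ are bounded, and those of $d_n$ tend to $0$. Then there are $t_n\in[\eps\ell_n/2,\ell_n]$, outside any prescribed null sets, such that
$$\cM\psi_n(t_n)\le\alpha,\qquad\sup_n\cM a_n(t_n)<\infty,\qquad\cM d_n(t_n)\to0 .$$
\end{prop}

\begin{proof}
Let $F(t)=\int_0^t(\alpha-\psi_n)$ and $F^*(t)=\max_{[0,t]}F$. The function $F^*$ is $1$-Lipschitz and locally constant outside $G=\{F=F^*\}$. Since $F^*(\ell_n)\ge\eps\ell_n$, we get $|G|\ge\eps\ell_n$. On $G\setminus\{0\}$ we have $\cM\psi_n\le\alpha$. Remove from $G$ the interval $[0,\eps\ell_n/2)$ and the two sets on which $\cM a_n$ or $\cM d_n$ exceeds $8/\eps$ times the corresponding mean value. A set of measure at least $\eps\ell_n/4$ remains.
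\end{proof}

Let $S$ be a skew-symmetric matrix and let $w$ belong to its range. The map $s\mapsto e^{sS}w$ is almost periodic, so its law on an interval converges as the length of the interval tends to infinity. The limit $\sigma$ is called a ``rotation measure'' of radius $|w|$, and its barycenter is $0$. The space $V(\sigma)$ is spanned by the vectors $e^{sS}w$, and $S$ maps it bijectively onto itself. Hence $\dim V(\sigma)$ is even. When this dimension is $2$, $\sigma$ is the uniform measure on a circle.

A ``helix'' is a curve $Y$ with $Y'(s)=p+e^{sS}w$, where $S,w$ are as above and $Sp=0$. Straight lines are included. A helix has constant speed $(|p|^2+|w|^2)^{1/2}$, and $Y''=SY'$ gives
\begin{equation}\label{iso}
\la Y'(t)-Y'(s),Y(t)-Y(s)\ra=0\quad\text{for all } s,t.
\end{equation}

\begin{prop}[cf. \cite{NS}]\label{screw}
If $Y:(-\infty,0]\to\RR^N$ is continuous and $|Y(t)-Y(s)|$ depends only on $|t-s|$, then $Y$ is a helix.
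\end{prop}

\begin{proof}
Assume that $Y(0)=0$ and let $E$ be the span of the curve. For $\tau\ge0$, the map $Y(s)\mapsto Y(s-\tau)$ extends uniquely to an affine isometry of $E$. These isometries form a continuous one-parameter semigroup. Hence $Y'=SY+v$, with $S$ skew-symmetric on $E$. Extend $S$ by zero on $E^\perp$. Then $Y'(s)=e^{sS}v$, and we split $v$ along the kernel and the range of $S$.
\end{proof}

\begin{definition}\label{def}
For a linear subspace $V\subseteq\RR^N$ and $R>0$, we define $\cR(V,R)$ by induction on $\dim V$. It is the closed convex hull of $\delta_0$ and of all measures
\begin{equation}\label{gen}
\int\delta_z*\mu_z\,\sigma(dz).
\end{equation}
Here $\sigma\ne\delta_0$ is a rotation measure of radius at most $R$ with $V(\sigma)\subseteq V$, and $z\mapsto\mu_z$ is a continuous map from $\supp\sigma$ into $\cR(V\cap V(\sigma)^\perp,R)$.

A probability measure $\nu$ on $\RR^N$ is ``helical'' if it is a Dirac measure, or if
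$$\nu=\delta_p*\mu\quad\text{with}\quad\mu\in\cR(V,R),\quad p\perp V,\quad V+\RR p\ne\RR^N .$$
\end{definition}

By induction, $\cR(V,R)$ increases with $V$, and its elements have barycenter $0$ and support in $\{v\in V:|v|\le R\dim V\}$. In particular, $\cR(V,R)$ is compact.

\begin{remark}\label{low}
If $\dim V\le1$, then $\cR(V,R)=\{\delta_0\}$. So for $N\le2$ only Dirac measures are helical. For $N=3$, the other helical measures are the compactly supported, rotation invariant measures on planes through the origin. Circles with a nonzero center first appear for $N=4$, and nested rotations for $N=5$.
\end{remark}

Our hypotheses are among those of \cite{PRR}. The last two are used only in Theorem \ref{lsc}.

\smallskip
$H(A)$: $A$ is maximal monotone on $\RR^N$ and $0\in A(0)$.

\smallskip
$H_0$: $x_0\in\overline{D(A)}$.

\smallskip
$H(f)$: $f:T\times\RR^N\to\mathcal L(\RR^m,\RR^N)$ is measurable in $t$, is $l_r(t)$-Lipschitz in $x$ on each ball $\{|x|\le r\}$, and satisfies $\|f(t,x)\|\le a(t)(1+|x|)$, where $l_r,a\in L^1(T)$.

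\smallskip
$H(U)$: all the sets $U(t,x)$ lie in one ball of $\RR^m$.

\section{Structure of the oscillations}

Throughout this section, $h_n\to h$ in $L^1(T,\RR^N)$, $x_n=K(h_n)$ and $x=K(h)$. Thus $x_n\to x$ uniformly. We first exclude concentration of the velocities, by a level set argument in the spirit of Gehring \cite{Ge}.

\begin{prop}\label{ui}
Under $H(A)$ and $H_0$, the sequence $\{x_n'\}$ is uniformly integrable, and there are $\bar x\in\RR^N$ and $\rho,c_1>0$ such that
\begin{equation}\label{cone}
|x_n'|\le\rho^{-1}\la x_n',\bar x-x_n\ra+c_1(1+|h_n|)\quad\text{a.e. on } T,\ \text{for all } n.
\end{equation}
\end{prop}

\begin{proof}
Let $E$ be the span of $D(A)$ and $\Pi$ the orthogonal projection onto $E$. By maximality, $A(y)+E^\perp=A(y)$. Hence $A_E(y)=A(y)\cap E$ is maximal monotone on $E$, and $-x_n'-\Pi h_n\in A_E(x_n)$. The convex hull of $D(A_E)$ has interior points in $E$. So $D(A_E)$ contains a closed ball of $E$, with center $\bar x$ and radius $\rho$, on which $A_E$ is bounded by some $c_0$ (see \cite[Proposition 2.9]{Br}). For $0\ne\xi\in A_E(y)$, monotonicity with the point $\bar x+\rho\xi/|\xi|$ gives
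$$\rho|\xi|\le\la\xi,y-\bar x\ra+c_0(|y-\bar x|+\rho).$$
The $x_n$ are uniformly bounded, so \eqref{cone} follows. Integrating it, we obtain
\begin{equation}\label{var}
\int_s^t|x_n'|\le c_2\Big(|x_n(t)-x_n(s)|+\int_s^t(1+|h_n|)\Big).
\end{equation}
In particular, $\|x_n'+h_n\|_1\le c_3$ for all $n$.

Fix $n$. Let $O_\lambda$ be the set of times at which $A(x_n(t))$ has no element of norm at most $\lambda$. It is open in $T$, and $\int_0^\infty|O_\lambda|\,d\lambda\le c_3$. By \eqref{step}, $|x_n'|\le\lambda+|h_n|$ a.e. outside $O_\lambda$. Every component of $O_\lambda$, except one containing $0$, has its left endpoint outside $O_\lambda$. We sum \eqref{var} over the components and use \eqref{step}. With $\omega$ a common modulus of continuity of the $x_n$, this gives
$$\int_{O_\lambda}|x_n'|\le c_2\Big(\omega(|O_\lambda|)+\lambda|O_\lambda|+\int_{O_\lambda}(1+2|h_n|)\Big).$$
For each $k>1$ there is $\lambda\in[k,k^2]$ with $\lambda|O_\lambda|\le c_3/\log k$. Therefore $\int_T(|x_n'|-k^2-|h_n|)^+\to0$ as $k\to\infty$, uniformly in $n$. Since $\{h_n\}$ is uniformly integrable, so is $\{x_n'\}$.
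\end{proof}

Next we isolate the property of solutions that survives magnification. Let $I$ be a compact interval. We call $(y,g)\in W^{1,1}(I,\RR^N)\times L^1(I,\RR^N)$ a ``monotone pair'' if
\begin{equation}\label{pair}
\la y'(t)+g(t)-y'(s)-g(s),\,y(t)-y(s)\ra\le0
\end{equation}
for all $s,t$ outside a null subset of $I$. Each $(x_n,h_n)$ is such a pair. The property is preserved when constants are added to $y$ or $g$, and under the rescaling to $(\tau^{-1}y(t_0+\tau\,\cdot),\,g(t_0+\tau\,\cdot))$ with $\tau>0$. By \eqref{pair}, for each $\tau>0$,
\begin{equation}\label{chord}
\frac d{dt}|y(t)-y(t-\tau)|\le|g(t)|+|g(t-\tau)|\quad\text{for a.a. } t.
\end{equation}

A sequence of monotone pairs $(y_n,g_n)$ is ``regular, with limit $(y,g,\nu_t)$'' if $y_n\to y$ uniformly, $g_n\to g$ in $L^1$, and $\{y_n'\}$ is uniformly integrable and generates $(\nu_t)$. The barycenter of $\nu_t$ is then $y'(t)$ for a.a. $t$.

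A probability measure $\nu$ with barycenter $p$ is ``tangent'' if there are monotone pairs $(y_n,g_n)$ on $[0,1]$ such that $y_n(s)\to sp$ uniformly, $\|g_n\|_1\to0$, $\{y_n'\}$ is uniformly integrable, and the laws of $y_n'$ converge to $\nu$.

\begin{prop}\label{loc}
Let $(y_n,g_n)$ be regular, with limit $(y,g,\nu_t)$. Then almost every $t_0$ is a Lebesgue point of $y'$, of $g$, and of $t\mapsto\nu_t(\varphi)$ for all $\varphi\in C_0(\RR^N)$, and has the following property. There are intervals $I_j=[t_0,t_0+\ell_j]$, with $\ell_j\to0$, and indices $n_j$ such that
$$\|y_{n_j}-y\|_\infty+\int_{I_j}|g_{n_j}-g(t_0)|=o(\ell_j),$$
while the functions $y_{n_j}'(t_0+\ell_j\,\cdot)$ are uniformly integrable on $[0,1]$ and their laws converge to $\nu_{t_0}$. In particular, $\nu_{t_0}$ is tangent.
\end{prop}

\begin{proof}
The assertion on Lebesgue points follows from the separability of $C_0(\RR^N)$. By the de la Vall\'ee Poussin criterion, $\Phi(|y_n'|)$ is bounded in $L^1$ for some superlinear $\Phi\ge0$. Along a subsequence, $\Phi(|y_n'|)\,dt$ converges weakly$^*$ to a finite measure $\vartheta$. For a.a. $t_0$ we have $\vartheta([t_0,t_0+\ell])=O(\ell)$. Choose any $\ell_j\to0$ and then $n_j$ large enough. The mean values of $\Phi(|y_{n_j}'|)$ on $I_j$ are then bounded, and all the stated limits hold. Rescaling $(y_{n_j}-y_{n_j}(t_0),\,g_{n_j}-g(t_0))$ from $I_j$ to $[0,1]$ shows that $\nu_{t_0}$ is tangent.
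\end{proof}

\begin{prop}\label{orth}
{\rm(a)} If a regular sequence on $I$ has limit $(Y,0,\nu_t)$ and $Y$ is a helix, then for a.a. $t$ the space $V(\nu_t)$ is orthogonal to all $Y'(s)$, $s\in I$.

{\rm(b)} If $\nu$ is a tangent measure with barycenter $p$, then $p\perp V(\nu)$.
\end{prop}

\begin{proof}
(a) On $I\times I$, the pairs $(y_n'(t),y_n'(s))$ generate $\nu_t\otimes\nu_s$. By \eqref{pair} and Theorem \ref{young}(b), for a.a. $(t,s)$ we have
$$\la v-\tilde v,Y(t)-Y(s)\ra\le0\quad\text{for all } v\in\supp\nu_t,\ \tilde v\in\supp\nu_s .$$
By \eqref{iso}, the left-hand side has integral zero with respect to $\nu_t\otimes\nu_s$. So it vanishes on the support. Hence, for a.a. $t$, we have $V(\nu_t)\perp Y(t)-Y(s)$ for a.a. $s$, and by continuity for all $s$. Now differentiate in $s$.

(b) A subsequence of the defining sequence is regular, with limit $(sp,0,\nu_t)$ and $\nu=\int_0^1\nu_t\,dt$. By (a), almost every $\nu_t$ is carried by $p+p^\perp$, and so is $\nu$.
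\end{proof}

The next proposition is the main step. We find a scale on which the curves follow a helix different from the line $s\mapsto sp$. Proposition \ref{orth} then leaves fewer dimensions for the finer oscillations, which allows an induction.

\begin{prop}\label{main}
Let $\nu$ be a tangent measure with barycenter $p$, carried by a set $Q=\{v:|v|\le\la v,e\ra+c\}$, where $e\in\RR^N$ and $c\ge0$. Then $\delta_{-p}*\nu\in\cR(V(\nu),R)$ for some $R>0$.
\end{prop}

\begin{proof}
Let $\Theta(r)=(1+|e|)(1+r)+c$ and let $\Theta^k$ be its $k$-th iterate. Fix $R>0$ and a $1$-Lipschitz function $\varphi:\RR^N\to[0,1]$. For a subspace $W$, set
$$\varphi_W(v)=\min\{\mu(\varphi(v+\cdot)):\mu\in\cR(W,R)\}.$$
Then $\varphi_W$ is $1$-Lipschitz, $\varphi_W\le\varphi$, and $\varphi_W$ decreases as $W$ increases. If $\sigma$ is a rotation measure of radius at most $R$ with $V(\sigma)\subseteq W$, then
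\begin{equation}\label{env}
\varphi_W(v)\le\int\varphi_{W\cap V(\sigma)^\perp}(v+z)\,\sigma(dz).
\end{equation}
To see this, take minimizers for the integrand at the points of a fine finite net of $\supp\sigma$, combine them by a partition of unity, and insert the result in \eqref{gen}.

We prove by induction on $k$ that every tangent measure $\nu$ carried by $Q$, with barycenter $p$, satisfies
\begin{equation}\label{ind}
\nu(\varphi)\ge\varphi_{V(\nu)}(p)\quad\text{provided that }\dim V(\nu)\le k\text{ and }\Theta^k(|p|)\le R.
\end{equation}
This suffices. Indeed, take $k=N$ and $R=\Theta^N(|p|)$. A probability measure outside the compact convex set $\cR(V(\nu),R)$ is strictly separated from it by a bounded Lipschitz function, which can be normalized as above.

The case $k=0$ is trivial. Assume \eqref{ind} for $k-1$, and let $\nu$ meet the conditions for $k$. Put
$$V=V(\nu),\qquad D=Q\cap(p+V),\qquad\beta=\varphi_V(p).$$
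The set $D$ is closed and convex, it carries $\nu$, and $p\perp V$. Suppose, for a contradiction, that $\nu(\varphi)<\beta-5\eps$ for some $\eps>0$. Then $\eps<1$. Let $r=(|p|^2+\eps^2)^{1/2}$ and fix an integer $q\ge1+1/\eps$.

\begin{claim}\label{cl}
There are a helix $Y$ and a Young measure $(\mu_s)$ on $(-\infty,0]$, carried by $D$, such that $(Y,0,\mu_s)$ is the limit of a regular sequence on each $[-\Lambda,0]$, and
\begin{gather}
|Y(s)-Y(s-1)|\ge r,\qquad|Y(s)-Y(s-q)|\le qr\qquad\text{for all } s\le0,\label{two}\\
\frac1\Lambda\int_{-\Lambda}^0\mu_s(\varphi)\,ds\le\beta-2\eps\qquad\text{for all }\Lambda>0.\label{deficit}
\end{gather}
\end{claim}

Let $(y_n,g_n)$ be a sequence defining $\nu$. Choose a superlinear $\Phi\ge0$ with $\Phi(|y_n'|)$ bounded in $L^1$, and set
$$\psi_n=\varphi(y_n'),\qquad a_n=\Phi(|y_n'|),\qquad d_n=|g_n|+\operatorname{dist}(y_n',D).$$
By uniform integrability, $\|d_n\|_1\to0$. For large $n$, Proposition \ref{sel} gives Lebesgue points $t_n\ge\eps/2$ of $y_n'$ and $g_n$ such that
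\begin{equation}\label{good}
\cM\psi_n(t_n)\le\beta-4\eps,\qquad\sup_n\cM a_n(t_n)<\infty,\qquad\eta_n:=\cM d_n(t_n)\to0.
\end{equation}
In particular, $\varphi(y_n'(t_n))\le\varphi(p)-4\eps$, so $|y_n'(t_n)-p|\ge4\eps$. Also, $y_n'(t_n)$ lies within $\eta_n$ of $p+V$. Since $p\perp V$, we get $|y_n'(t_n)|>r$ for large $n$.

We now select the scale. Choose $\Lambda_n\to\infty$ so slowly that
$$\Lambda_n\Big(\eta_n+\max_{s\in[0,1]}|y_n(s)-sp|\Big)\to0.$$
For $0<\tau\le\tau_n^*:=t_n/(\Lambda_n+1)$, define
$$\gamma_n(\tau)=\tau^{-1}\big|y_n(t_n-\Lambda_n\tau)-y_n(t_n-\Lambda_n\tau-\tau)\big|.$$
This function is continuous, and it tends to $|y_n'(t_n)|>r$ as $\tau\to0$. By the choice of $\Lambda_n$, we have $\gamma_n\le|p|+o(1)<r$ on $[\tau_n^*/q,\tau_n^*]$ for large $n$. Let $\tau_n$ be the largest solution of $\gamma_n(\tau)=r$. Then $q\tau_n<\tau_n^*$ and $\gamma_n(q\tau_n)<r$.

Set $\ell_n=(q-1)\Lambda_n$ and
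$$z_n(s)=\tau_n^{-1}y_n(t_n-q\Lambda_n\tau_n+\tau_ns),\qquad-q\le s\le q\Lambda_n .$$
Denote by $\tilde g_n,\tilde\psi_n,\tilde a_n,\tilde d_n$ the functions $g_n,\psi_n,a_n,d_n$ in the variable $s$. We have
$$|z_n(0)-z_n(-q)|<qr,\qquad|z_n(\ell_n)-z_n(\ell_n-1)|=r,$$
and by \eqref{good},
$$\int_{-q}^{q\Lambda_n}\tilde d_n\le\zeta_n:=q(\Lambda_n+1)\eta_n\to0.$$
So \eqref{chord} gives, for all $s\in[0,\ell_n]$,
\begin{equation}\label{twon}
|z_n(s)-z_n(s-1)|\ge r-2\zeta_n,\qquad|z_n(s)-z_n(s-q)|\le qr+2\zeta_n .
\end{equation}
Again by \eqref{good}, the mean values of $\tilde a_n$ on $[0,\ell_n]$ are bounded, and those of $\tilde\psi_n$ are at most $\frac q{q-1}(\beta-4\eps)\le\beta-3\eps$.

It remains to find a place in $[0,\ell_n]$ where all chord lengths are nearly constant. Let $\{\kappa_j\}_{j\ge1}$ enumerate the positive rationals, and put
$$\rho_{n,j}(s)=\arctan|z_n(s)-z_n(s-\kappa_j)|,\qquad\kappa_j\le s\le\ell_n .$$
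By \eqref{chord}, the positive variation of $\rho_{n,j}$ is at most $2\zeta_n$. So its total variation is at most $\pi/2+4\zeta_n$. Extend $\rho_{n,j}'$ by zero and let $\omega_n=\sum_j2^{-j}|\rho_{n,j}'|$. Since $\ell_n\to\infty$, the mean values of $\omega_n$ on $[0,\ell_n]$ tend to $0$.

Apply Proposition \ref{sel} a second time, to $\tilde\psi_n$, $\tilde a_n$ and $\tilde d_n+\omega_n$, with $\alpha=\beta-2\eps$. We obtain points $s_n\in[0,\ell_n]$ with $s_n\to\infty$. Let $Y_n(s)=z_n(s_n+s)-z_n(s_n)$. The bound on $\cM\tilde a_n(s_n)$ makes $\{Y_n'\}$ uniformly integrable on each $[-\Lambda,0]$. Hence a diagonal subsequence of $(Y_n,\tilde g_n(s_n+\cdot))$ is regular on each of these intervals.

Since $\cM\tilde d_n(s_n)\to0$, the limit has the form $(Y,0,\mu_s)$, with $\mu_s$ carried by $D$. The bound on $\cM\tilde\psi_n(s_n)$ gives \eqref{deficit}, and \eqref{twon} gives \eqref{two}. Since $\cM\omega_n(s_n)\to0$, each $|Y(s)-Y(s-\kappa_j)|$ is independent of $s$. By continuity and Proposition \ref{screw}, $Y$ is a helix. Claim \ref{cl} follows.

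\smallskip
Write $Y'(s)=\tilde p+e^{sS}w$ and let $\sigma$ be the associated rotation measure. All $Y'(s)$ belong to $D$, and so does their mean $\tilde p$. Hence $V(\sigma)\subseteq V$. The second inequality in \eqref{two} gives $|\tilde p|\le r$. Since $\tilde p\in p+V$ and $p\perp V$, it follows that
\begin{equation}\label{close}
|\tilde p-p|\le\eps .
\end{equation}
The speed of $Y$ is constant, so averaging the inequality that defines $Q$ yields
\begin{equation}\label{speed}
|w|\le|Y'(s)|\le\la\tilde p,e\ra+c\le\Theta(|p|)\le R.
\end{equation}

Let $W$ consist of the vectors of $V$ which are orthogonal to all $Y'(s)$. Then $W\subseteq V\cap V(\sigma)^\perp$. Moreover, $W\ne V$. Otherwise $Y'(s)-p\in V$ would be orthogonal to $V$, so $Y'\equiv p$, contrary to the first inequality in \eqref{two}.

By Propositions \ref{loc} and \ref{orth}(a), for a.a. $s$ the measure $\mu_s$ is tangent and $V(\mu_s)\subseteq W$. By \eqref{speed}, its barycenter satisfies $\Theta^{k-1}(|Y'(s)|)\le R$. The induction hypothesis now gives
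$$\mu_s(\varphi)\ge\varphi_{V(\mu_s)}(Y'(s))\ge\varphi_{V\cap V(\sigma)^\perp}(\tilde p+e^{sS}w).$$
We insert this in \eqref{deficit}, let $\Lambda\to\infty$, and use \eqref{env} and \eqref{close}:
$$\beta-2\eps\ge\int\varphi_{V\cap V(\sigma)^\perp}(\tilde p+z)\,\sigma(dz)\ge\varphi_V(\tilde p)\ge\beta-\eps .$$
This contradiction establishes \eqref{ind}.
\end{proof}

So far each trajectory has been compared with itself. Comparing it with the limit trajectory shows that one direction must remain unused.

\begin{prop}\label{hyper}
Assume $H(A)$ and $H_0$, and let $\{x_n'\}$ generate $(\nu_t)$. Then for a.a. $t$, either $\nu_t$ is a Dirac measure or $V(\nu_t)+\RR x'(t)\ne\RR^N$.
\end{prop}

\begin{proof}
The graph of $A$ is closed, so for a.a. $s$,
\begin{equation}\label{incl}
-h(s)-\supp\nu_s\subseteq A(x(s)).
\end{equation}
Take $t_0,I_j,\ell_j,n_j$ from Proposition \ref{loc}, applied to $(x_n,h_n)$. Write $p=x'(t_0)$, $V=V(\nu_{t_0})$, $X_j=x_{n_j}$ and $g_j=h_{n_j}-h(t_0)$. Suppose that $V\ne\{0\}$ and $V+\RR p=\RR^N$. By Proposition \ref{orth}(b), $V=p^\perp$.

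For $0\ne z\in V$, the function $v\mapsto\la v-p,z\ra$ has $\nu_{t_0}$-mean zero and does not vanish identically on $\supp\nu_{t_0}$. By compactness of the unit sphere of $V$, there are $r>0$ and $v_1,\dots,v_k\in\supp\nu_{t_0}$ such that
$$\min_i\la v_i-p,z\ra\le-3r|z|\quad\text{for all } z\in V.$$
We can find $\eps_j\to0$ and compact sets $F_j\subseteq I_j$, with $|F_j|/\ell_j\to1$, as follows. For $s\in F_j$, \eqref{incl} holds, $|h(s)-h(t_0)|\le r$, and $\supp\nu_s$ meets the ball of radius $r$ about each $v_i$. In addition,
\begin{equation}\label{flat}
|x(s)-x(s')-(s-s')p|\le\eps_j|s-s'|\quad\text{for } s,s'\in F_j .
\end{equation}
The first requirements can be met because $t_0$ is a Lebesgue point. For \eqref{flat}, apply the maximal inequality to $|x'-p|$ on $I_j$. By monotonicity and \eqref{incl}, for a.a. $t\in I_j$,
\begin{equation}\label{pull}
\la X_j'(t)-p,z\ra\le(|g_j(t)|-r)|z|\quad\text{if } z\in V\text{ and } X_j(t)-z\in x(F_j).
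\end{equation}

\begin{claim}\label{cl2}
There are absolutely continuous maps $z_j:I_j\to V$ and sets $G_j\subseteq I_j$ such that $X_j(t)-z_j(t)\in x(F_j)$ on $G_j$, and
$$\|z_j\|_\infty+|I_j\setminus G_j|+\int_{I_j}|z_j'-X_j'+p|=o(\ell_j).$$
\end{claim}

If $p=0$, take $z_j=X_j-x$ and $G_j=F_j$. If $p\ne0$, write each vector as $y=\pi(y)p+\Pi y$ with $\Pi y\in V$. By \eqref{flat}, the compact set $Z_j=\pi(x(F_j))$ has measure $(1+o(1))\ell_j$. Also, $\Pi x(s)=\Gamma_j(\pi(x(s)))$ on $F_j$, for a map $\Gamma_j:\RR\to V$ with Lipschitz constant $o(1)$. Put
$$\theta_j=\pi\circ X_j,\qquad z_j=\Pi X_j-\Gamma_j\circ\theta_j,\qquad G_j=\{t\in I_j:\theta_j(t)\in Z_j\}.$$
Then $X_j-z_j\in x(F_j)$ on $G_j$. On $I_j$, both $X_j(t)$ and $x(t)$ equal $x(t_0)+(t-t_0)p+o(\ell_j)$, so $\|z_j\|_\infty=o(\ell_j)$. Since $\pi=1$ on $\supp\nu_{t_0}$, uniform integrability gives $\int_{I_j}|\theta_j'-1|=o(\ell_j)$. This controls
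$$z_j'-X_j'+p=(1-\theta_j')p-(\Gamma_j\circ\theta_j)'.$$
Finally, $Z_j$ lies within $o(\ell_j)$ of $[\theta_j(t_0),\theta_j(t_0+\ell_j)]$. By the change of variables formula,
$$|G_j|+o(\ell_j)=\int_{G_j}\theta_j'=\big|Z_j\cap[\theta_j(t_0),\theta_j(t_0+\ell_j)]\big|=\ell_j+o(\ell_j).$$
Claim \ref{cl2} follows.

\smallskip
By \eqref{pull}, a.e. on $G_j\cap\{z_j\ne0\}$ we have
$$|z_j|'\le-r+|g_j|+|z_j'-X_j'+p|.$$
On $\{z_j=0\}$ we have $z_j'=0$ a.e. By uniform integrability, $\int_{I_j\setminus G_j}|z_j'|=o(\ell_j)$. Integrating $|z_j|'$ over $I_j$, we get $r|G_j\cap\{z_j\ne0\}|=o(\ell_j)$. So $z_j'=0$ outside a set of measure $o(\ell_j)$, and the laws of $X_j'$ on $I_j$ converge to $\delta_p$. This contradicts $V\ne\{0\}$.
\end{proof}

\begin{theorem}\label{nec}
Assume $H(A)$ and $H_0$, and let $h_n\to h$ in $L^1(T,\RR^N)$. Then every subsequence of $\{K(h_n)'\}$ has a further subsequence which generates a Young measure $(\nu_t)$. For any such Young measure and a.a. $t$, the measure $\nu_t$ is helical, with barycenter $K(h)'(t)$.
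\end{theorem}

\begin{proof}
Existence and the value of the barycenter follow from Proposition \ref{ui}. For a.a. $t$, the measure $\nu_t$ is tangent by Proposition \ref{loc}. By \eqref{cone} and Theorem \ref{young}(b), it is carried by the set $Q$ with $e=(\bar x-x(t))/\rho$ and $c=c_1(1+|h(t)|)$. Propositions \ref{orth}(b), \ref{main} and \ref{hyper} now verify Definition \ref{def}, with $V=V(\nu_t)$.
\end{proof}

\section{Realization of helical measures}

We first build curves which are monotone up to a small error. The unused direction will absorb that error and keep the different curves apart.

Fix $R>0$. A ``pattern in $V$ with error $\eta$'', on a bounded open interval $I$, is a pair $y,\xi\in C_c^\infty(I,V)$, extended by zero, such that
\begin{gather}
|\xi|\le R\dim V,\qquad|y|+|y'+\xi|\le\eta,\qquad\la\xi,y\ra=0,\label{p1}\\
\la\xi(t)-\xi(s),y(t)-y(s)\ra\ge-\eta(t-s)^2\quad\text{for all } s,t\in\RR.\label{p2}
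\end{gather}
Let $\cG(V)$ be the set of limits of the laws of $y_n'$ on $I$, where $(y_n,\xi_n)$ are patterns in $V$ whose errors tend to $0$. By rescaling, $\cG(V)$ does not depend on $I$. It is closed and contains $\delta_0$.

\begin{prop}\label{pat}
For every subspace $V$, we have $\cR(V,R)\subseteq\cG(V)$.
\end{prop}

\begin{proof}
Patterns can be glued. Take finitely many intervals with disjoint closures, and a pattern with error $\eta$ on each. Their sum satisfies \eqref{p1}. The left-hand side of \eqref{p2} is zero if $s$ or $t$ lies in none of the intervals. It is at least $-2NR\eta$ if they lie in different ones, and then $|t-s|$ is bounded below. So the sum is a pattern with error $c\eta$, where $c$ depends only on $NR$ and the intervals. Letting the gaps between the intervals shrink, we see that $\cG(V)$ is convex.

We argue by induction on $\dim V$. It suffices to show that $\cG(V)$ contains each measure $\mu$ of the form \eqref{gen}. Let $\sigma$ be defined by $S$ and $w$, let $W=V\cap V(\sigma)^\perp$, and choose $\tilde w\in V(\sigma)$ with $S\tilde w=w$. Take $\chi\in C_c^\infty((0,1),[0,1])$ equal to $1$ on $I_\eps=(\eps,1-\eps)$. For $\omega>0$, put
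$$z(t)=e^{\omega tS}w,\qquad\hat y(t)=\omega^{-1}\chi(t)e^{\omega tS}\tilde w,\qquad\hat\xi=-\omega S\hat y=-\chi z .$$
Then $|\hat\xi|\le R$, $|\hat y|+|\hat y'+\hat\xi|=O(1/\omega)$, and $\hat y'=z$ on $I_\eps$. Since $S$ is skew-symmetric, $\la\hat\xi,\hat y\ra=0$ and the left-hand side of \eqref{p2} vanishes for $(\hat y,\hat\xi)$. As $\omega\to\infty$,
\begin{equation}\label{avg}
\frac1{|I_\eps|}\int_{I_\eps}\delta_{z(t)}*\mu_{z(t)}\,dt\to\mu .
\end{equation}

Fix a small $\eps$ and then a large $\omega$. Fill $I_\eps$, up to a set of small measure, by finitely many intervals $J$ with disjoint closures, on each of which $z$ is close to one of its values $z_J$. By the induction hypothesis, $\mu_{z_J}\in\cG(W)$. Gluing gives a pattern $(y,\xi)$ in $W$, with arbitrarily small error, such that the law of $y'$ on each $J$ is arbitrarily close to $\mu_{z_J}$.

Since $W\perp V(\sigma)$ and $\dim W<\dim V$, the pair $(\hat y+y,\hat\xi+\xi)$ is a pattern in $V$ with small error. The law of $\hat y'+y'$ on $(0,1)$ approximates the left-hand side of \eqref{avg}. Hence $\mu\in\cG(V)$.
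\end{proof}

\begin{theorem}\label{suf}
Let $\nu$ be a helical measure on $\RR^N$ with barycenter $p$, and let $x_0=0$. There are a map $A$ satisfying $H(A)$ and smooth inputs $h_n$, converging uniformly to the constant $-p$, such that the velocities $K(h_n)'$ are uniformly bounded and generate the constant Young measure $\nu$.
\end{theorem}

\begin{proof}
For a Dirac measure, take $A=0$ and $h_n=-p$. Otherwise, write $\nu=\delta_p*\mu$ as in Definition \ref{def}, and choose a unit vector $e\perp V+\RR p$. Let $\lambda_2=1/2$ and $\lambda_{n+1}=\lambda_n/(2n)$. Choose $\eta_n\downarrow0$ such that
\begin{equation}\label{eta}
\eta_n\le\lambda_n^2,\qquad2NR\,\eta_n\le(b\lambda_{n+1})^2 .
\end{equation}
For $n\ge2$, divide $T$ into $n$ equal intervals, discard the first, and shrink the others about their centers by the factor $1-1/n$. By Proposition \ref{pat} and gluing, there is a pattern $(y_n,\xi_n)$ in $V$, with error $\eta_n$ and supported in these intervals, such that the law of $y_n'$ on each of them is within $1/n$ of $\mu$ in a fixed metric for the narrow topology. Then $\{y_n'\}$ is uniformly bounded and generates the constant Young measure $\mu$.

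For $t\in T$, define
$$x_n(t)=tp+y_n(t)+\lambda_nte,\qquad x_n^*(t)=\xi_n(t)+\lambda_nte .$$
We check that the set of all pairs $(x_n(t),x_n^*(t))$ is monotone. Since $p$, $V$ and $e$ are mutually orthogonal,
\begin{multline*}
\la x_n^*(t)-x_k^*(s),x_n(t)-x_k(s)\ra\\
=\la\xi_n(t)-\xi_k(s),y_n(t)-y_k(s)\ra+(\lambda_nt-\lambda_ks)^2 .
\end{multline*}
If $k=n$, this is nonnegative by \eqref{p2} and \eqref{eta}. If $k>n$ and $t\le b/n$, the first term on the right equals $\la\xi_k(s),y_k(s)\ra=0$. If $k>n$ and $t>b/n$, the first term is at least $-2NR\eta_n$, while $\lambda_nt-\lambda_ks\ge b\lambda_{n+1}$. So \eqref{eta} applies again.

Let $A$ be a maximal monotone extension of this set. Taking $t=0$ shows that $0\in A(0)$. We have $x_n=K(h_n)$, where
$$h_n=-x_n'-x_n^*=-p-(y_n'+\xi_n)-\lambda_n(1+t)e\to-p\quad\text{uniformly}.$$
Finally, $x_n'=p+y_n'+\lambda_ne$ generates $\nu$.
\end{proof}

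\begin{remark}
Strong monotonicity does not prevent these oscillations. Replacing $A$ by $A+\mathrm{Id}$ and $h_n$ by $h_n-x_n$ leaves the trajectories unchanged, and the inputs still converge uniformly.
\end{remark}

\section{Strong continuity and velocity-dependent costs}

A monotone map is ``angle-bounded'' (cf. Brezis \& Browder \cite{BBr}) if there is $\alpha>0$ such that any three points $(y_i,\xi_i)$ of its graph satisfy
\begin{equation}\label{angle}
\la\xi_1-\xi_3,y_2-y_1\ra\le\alpha\la\xi_2-\xi_3,y_2-y_3\ra .
\end{equation}
Subdifferentials of convex functions satisfy this with $\alpha=1$.

\begin{theorem}\label{cont}
{\rm(a)} The map $K:L^1(T,\RR^N)\to W^{1,1}(T,\RR^N)$ is continuous for all data satisfying $H(A)$ and $H_0$ if and only if $N\le2$.

{\rm(b)} Assume $H(A)$ and $H_0$. If $N=3$ and $h_n\to h$ in $L^1$, then $K(h_n)'\to K(h)'$ in $L^1(\{K(h)'\ne0\})$. For $N\ge4$ this can fail.

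{\rm(c)} If $H(A)$ and $H_0$ hold and $A$ is angle-bounded, then $K:L^1\to W^{1,1}$ is continuous, for every $N$.
\end{theorem}

\begin{proof}
The positive assertions in (a) and (b) follow from Theorem \ref{nec}, Remark \ref{low} and Theorem \ref{young}(c), applied to arbitrary subsequences. For the negative ones, apply Theorem \ref{suf} to the uniform measure on a circle with center $p$, in a plane orthogonal to $p$. We can take $p=0$ if $N\ge3$, and $p\ne0$ if $N\ge4$.

(c) Add to the definition of a monotone pair the requirement that the points $(y(t),-y'(t)-g(t))$, for $t$ outside a null set, satisfy \eqref{angle}. This is preserved by rescaling and by adding constants. So it holds for all the sequences constructed from $(x_n,h_n)$ in Propositions \ref{loc} and \ref{main}.

In Claim \ref{cl}, $Y_n\to Y$ locally uniformly and $Y_n'\to Y'$ weakly in $L^1$ on bounded intervals. Hence \eqref{angle} passes to the limit, and by \eqref{iso},
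$$\la Y'(s_1)-Y'(s_3),Y(s_2)-Y(s_1)\ra\ge0\quad\text{for all } s_1,s_2,s_3<0 .$$
Averaging in $s_3$ gives $\la e^{s_1S}w,Y(s_2)-Y(s_1)\ra\ge0$. This function of $s_2$ has a minimum at $s_1$, where its derivative is $|w|^2$. Thus $w=0$.

Consequently \eqref{env} is needed only for $\sigma=\delta_0$, and the induction in Proposition \ref{main} holds with $\varphi$ in place of every $\varphi_W$. For a.a. $t$ it gives $\nu_t(\varphi)\ge\varphi(x'(t))$ for all $1$-Lipschitz $\varphi:\RR^N\to[0,1]$. The choice $\varphi(v)=(1-|v-x'(t)|)^+$ shows that $\nu_t$ is a Dirac measure.
\end{proof}

We return to system \eqref{sys}. Let $P$ be its set of admissible state-control pairs, and let
$$J(x,u)=\int_0^bL(t,x(t),u(t),x'(t))\,dt .$$
We call a continuous function $F:\RR^N\to\RR$ ``helically convex'' if
\begin{equation}\label{hc}
F(p)\le\int F(p+z)\,\sigma(dz)
\end{equation}
whenever $\sigma$ is a rotation measure, $p\perp V(\sigma)$ and $V(\sigma)+\RR p\ne\RR^N$. This is Jensen's inequality along the helices that lie in hyperplanes. It is no restriction when $N\le2$. For $N=3$, it says that $F(0)$ is at most the mean of $F$ over each circle centered at $0$. In every dimension, convex functions and continuous nondecreasing functions of $|v|$ are helically convex.

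\begin{theorem}\label{lsc}
{\rm(a)} Assume $H(A)$, $H(f)$, $H(U)$ and $H_0$. Let $L\ge0$ be a Carath\'eodory function such that $L(t,x,u,\cdot)$ is helically convex for a.a. $t$ and all $x,u$. If $(x_n,u_n),(x,u)\in P$ and $u_n\to u$ in $L^1$, then
$$J(x,u)\le\liminf_nJ(x_n,u_n).$$

{\rm(b)} If $L=L(v)\ge0$ is continuous and not helically convex, then this conclusion fails for some system satisfying the same hypotheses, along uniformly convergent smooth controls.
\end{theorem}

\begin{proof}
(a) By $H(A)$, $H(f)$, $H(U)$ and Gronwall's inequality, the states lie in a ball of some radius $r$. Put $h_n=f(\cdot,x_n)u_n$ and $h=f(\cdot,x)u$. For some $c>0$,
$$|h_n(t)-h(t)|\le c\,l_r(t)\int_0^t|h_n-h|+(1+r)a(t)|u_n(t)-u(t)|.$$
The last term tends to $0$ in $L^1$ by dominated convergence. So $h_n\to h$ in $L^1$ by Gronwall's inequality, and Theorem \ref{nec} applies.

Next, a helically convex $F$ satisfies $F(p)\le\mu(F(p+\cdot))$ whenever $\mu\in\cR(V,R)$, $p\perp V$ and $V+\RR p\ne\RR^N$. We prove this by induction on $\dim V$. For a measure \eqref{gen}, let $W=V\cap V(\sigma)^\perp$. If $z\in\supp\sigma$, then $p+z\perp W$ and $W+\RR(p+z)\subseteq V+\RR p$. Hence $F(p+z)\le\mu_z(F(p+z+\cdot))$, and we integrate and use \eqref{hc}. The inequality passes to the closed convex hull because the supports are uniformly bounded.

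Take a subsequence which realizes the lower limit and along which $\{x_n'\}$ generates $(\nu_t)$. By the preceding inequality and Theorem \ref{young}(a),
$$J(x,u)\le\int_0^b\nu_t(L(t,x(t),u(t),\cdot))\,dt\le\liminf_nJ(x_n,u_n).$$

(b) Let $p$ and $\sigma$ violate \eqref{hc}, and apply Theorem \ref{suf} to $\nu=\delta_p*\sigma$. Take $m=N$, $f=\mathrm{Id}$, $U$ a large ball, $u_n=h_n$ and $u=-p$. Then $x(t)=tp$, and
$$J(x_n,u_n)\to b\,\nu(L)<b\,L(p)=J(x,u).\qedhere$$
\end{proof}

\begin{remark}
For velocity-dependent costs, even norm compactness of the controls does not ensure that an optimal pair exists. Let $N=3$, and take $A$ and $h_n$ from the proof of Theorem \ref{suf} for the uniform measure on a unit circle centered at $0$. The set $\{h_n\}\cup\{0\}$ is compact in $C(T,\RR^3)$. The cost $\int_0^b(|x'|^2-1)^2dt$ tends to $0$ along $h_n$. It is positive at each $h_n$, since $|x_n'(0)|=\lambda_n<1$, and it equals $b$ at the control $0$. So its infimum on this set is not attained.
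\end{remark}

\end{document}
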